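\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\def\bZ{\mathbb Z}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\cC{\mathcal C}
\DeclareMathOperator\Conf{Conf}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}
\title{A short proof of the random coding theorem for $B_h$-codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A $B_h$-code is a set of binary words in which every multiset of $h$ words is determined by its sum over $\bZ$. Gu computed the rate that random coding with deletion guarantees when codewords are built from independent blocks with an arbitrary fixed distribution. By a result of Polyanskiy in the same paper, this rate is largest for the uniform distribution. We give short proofs of both statements in full generality.
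\begin{enumerate}
\item We bound all violations of the $B_h$-property together, by one use of the triangle inequality. They need not be sorted into types.
\item We obtain the optimality of the uniform distribution from H\"older's inequality and the identity $\binom{2h-1}{h-1}=\binom{2h-1}{h}$.
\end{enumerate}
As a supplement, we shorten the proof of Gu's extremal result on separable configurations for list decoding, which concerns even $h$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
In the adder multiple-access channel, $h$ users each transmit a word in $\{0,1\}^n$, and the output is the sum of these words in $\bZ^n$. A common codebook $\cC$ is a $B_h$-code if the output always reveals the multiset of transmitted words. One wants the rate $\frac1n\log|\cC|$ to be large. Logarithms are to base $2$.

A natural construction draws codewords at random and deletes those that cause ambiguity. Suppose that each codeword is a string of independent copies of a random block $X\in\{0,1\}^{n_0}$. Let $H_2(X^{(h)})$ be the collision entropy of a sum of $h$ such blocks. The main result of Gu \cite{Gu18} has two parts. The first \cite[Theorem 3.3]{Gu18} is that the construction achieves rate
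\[
\frac{H_2(X^{(h)})}{n_0(2h-1)}.
\]
The second \cite[Proposition 3.8]{Gu18}, due to Polyanskiy, is that this expression is largest for uniform $X$. Its value is then Poltyrev's rate
\[
\frac{1}{2h-1}\log\frac{4^h}{\binom{2h}h}.
\]
In this sense nothing is gained by changing the distribution.

We reprove the two parts as Theorem \ref{ThmRate} and Proposition \ref{PropUniform}. The difficulty in the first part is that $H_2(X^{(h)})$ describes only equations among $2h$ independent words. A code must also avoid shorter equations, and equations with repeated words such as $2v_1+v_2=v_3+v_4+v_5$. The earlier arguments described below estimate these kinds of equations separately and then compare the estimates. We add up the Fourier integrands of all the equations first. Each is dominated by its own term in the expansion of a single $2h$-th power, and the triangle inequality bounds the integral of that power.

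For the second part, take the equation $U_1+\cdots+U_h=V_1+\cdots+V_h$ in independent uniform words. Its probability does not change when $V_1$ is replaced by an arbitrary binary word. H\"older's inequality turns this observation into the result.

Sections \ref{SecPrelim} and \ref{SecMain} contain the whole proof. Section \ref{SecList} is a supplement on list decoding and is not needed for it.

\subsection{Related work}
Random coding for $B_h$-codes goes back to D'yachkov and Rykov \cite{DR81}. They obtained the uniform rate above with denominator $2h$, and Poltyrev \cite{Pol87} lowered the denominator to $2h-1$. For these two papers we rely on the account in \cite{Gu18}.

Gu's proof for a general distribution sorts the equations into configurations, which record the pattern of repetitions. It identifies the worst configuration in four steps: an AM--GM argument on characteristic functions, a monotonicity lemma, a Cauchy--Schwarz argument separating the two sides of an equation, and a lemma converting exponents \cite[Lemmas 3.5 and 3.6, Proposition 3.7, Lemma 2.15]{Gu18}. We use neither the configurations nor any of these steps.

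The closest argument we know is that of Jing and Mudgal \cite[Lemmas 4.1 and 5.1]{JM22}, who find large $B_h$-subsets in sets of integers with small additive energy. They sort solutions by the number of distinct variables, estimate each class by a many-factor H\"older inequality, and choose a sampling probability that suits every class. Their argument can be adapted to prove Theorem \ref{ThmRate}. With both papers we share the standard deletion method, Fourier inversion, and the invariance of Fourier norms under dilation. Our contribution is inequality \eqref{EqPower}, which removes the sorting, the estimate for each class, and the comparison between classes.

Polyanskiy's proof expresses the collision probability through an $L^{2h}$-norm, as we do in \eqref{EqNorm}. It then uses strict convexity on the set of distributions, together with the symmetries of the cube. Our identity \eqref{EqFlat} is an explicit form of his observation that the uniform distribution is a critical point. Once it is written down, the optimality and the optimal value both follow directly.

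\section{Preliminaries}\label{SecPrelim}

\subsection{Definitions}
Throughout, $h$ is a fixed positive integer.

\begin{defn}
A set $\cC\subseteq\bZ^n$ is a \emph{$B_h$-set} if different multisets of $h$ elements of $\cC$ have different sums. It is a \emph{$B_h$-code} if moreover $\cC\subseteq\{0,1\}^n$. We say that there are codes of rate at least $R$ if there is a sequence of codes of lengths $n\to\infty$ and sizes at least $2^{(R-o(1))n}$.
\end{defn}

\begin{defn}
Let $X$ be a random variable in $\bZ^n$. Its \emph{collision entropy} is $H_2(X)=-\log\bP(X=Y)$, where $Y$ is an independent copy of $X$. We write $X^{(h)}$ for the sum of $h$ independent copies of $X$. For an integer $a$, the notation $aX$ means the scalar multiple.
\end{defn}

\subsection{Characteristic functions}
For a random variable $X$ in $\bZ^n$, put $\phi_X(\theta)=\bE\, e^{2\pi i\langle\theta,X\rangle}$. Integrals and norms are taken over $\theta\in[0,1]^n$ with Lebesgue measure. We have $\bP(X=0)=\int\phi_X$ and $\phi_{-X}=\overline{\phi_X}$, and characteristic functions multiply when independent variables are added. So if $Y$ is an independent copy of $X$, then for every integer $a\ne0$,
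\begin{equation}\label{EqNorm}
\|\phi_{aX}\|_{2h}^{2h}=\bP\big(aX^{(h)}=aY^{(h)}\big)=2^{-H_2(X^{(h)})}.
\end{equation}

\section{Random coding with an arbitrary distribution}\label{SecMain}

\subsection{The rate}

\begin{thm}[Gu \cite{Gu18}]\label{ThmRate}
For every $n_0\ge1$ and every random variable $X$ in $\{0,1\}^{n_0}$, there are $B_h$-codes of rate at least
\[
\frac{H_2(X^{(h)})}{n_0(2h-1)}.
\]
\end{thm}

The theorem comes from a bound at finite length.

\begin{lemma}\label{LemSample}
Let $v_1,\ldots,v_t$ be independent copies of a random variable $V$ in $\bZ^n$, and let $\rho=\|\phi_V\|_{2h}$. By deleting an expected number of at most $(1+2ht\rho)^{2h}$ of the $v_i$, one can ensure that the rest are distinct and form a $B_h$-set.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of nonzero $c\in\{-h,\ldots,h\}^t$ with at most $2h$ nonzero entries. Call $c\in\Lambda$ a \emph{violation} if $\sum_i c_iv_i=0$. For each violation, delete one index $i$ with $c_i\neq0$. Two different multisets of at most $h$ indices have multiplicity vectors whose difference lies in $\Lambda$. Hence the surviving $v_i$ are distinct and form a $B_h$-set.

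The expected number of violations is $\int\sum_{c\in\Lambda}\prod_{i:\,c_i\ne0}\phi_{c_iV}$. Pointwise we have
\begin{equation}\label{EqPower}
\sum_{c\in\Lambda}\ \prod_{i:\,c_i\ne0}|\phi_{c_iV}|
\ \le\ \Big(1+\sum_{i=1}^t\ \sum_{0<|a|\le h}|\phi_{aV}|\Big)^{2h}.
\end{equation}
To see this, expand the power. The product belonging to $c$ arises by choosing the summands $(i,a)=(i,c_i)$ with $c_i\ne0$ from the first factors, in increasing order of $i$, and choosing $1$ from the remaining factors. Different $c$ give different choices.

By \eqref{EqNorm}, each of the $2ht$ summands $|\phi_{aV}|$ has $L^{2h}$-norm $\rho$. By the triangle inequality, the right side of \eqref{EqPower} has integral at most $(1+2ht\rho)^{2h}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmRate}]
Let $H=H_2(X^{(h)})$. We may assume $H>0$. Let $V\in\{0,1\}^{mn_0}$ consist of $m$ independent copies of $X$. Collision probabilities multiply over the blocks, so $\rho^{2h}=2^{-mH}$ by \eqref{EqNorm}. Take
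\[
t=\big\lfloor 2^{mH/(2h-1)}/m\big\rfloor .
\]
As $m\to\infty$ we have $t\to\infty$ and $(t\rho)^{2h}\le t/m$. Therefore
\[
(1+2ht\rho)^{2h}\le 2^{2h}+(4ht\rho)^{2h}=o(t).
\]
By Lemma \ref{LemSample}, some outcome leaves a $B_h$-code of length $mn_0$ and size $(1-o(1))t$. Its rate tends to $H/(n_0(2h-1))$.
\end{proof}

\subsection{Optimality of the uniform distribution}
Put $q=\binom{2h}h/4^h$.

\begin{prop}[Polyanskiy, see \cite{Gu18}]\label{PropUniform}
Let $X$ be any random variable in $\{0,1\}^{n_0}$, and let $U$ be uniform on $\{0,1\}^{n_0}$. Then
\[
H_2(X^{(h)})\le H_2(U^{(h)})=n_0\log(1/q).
\]
\end{prop}

\begin{proof}
Let $W=U_1+\cdots+U_h-U_{h+1}-\cdots-U_{2h-1}$, where the $U_i$ are copies of $U$, independent of each other and of $X$ and $U$. The coordinates of $W$ are independent, and each is distributed as $\mathrm{Bin}(2h-1,\frac12)-(h-1)$. Since $\binom{2h-1}{h-1}=\binom{2h-1}h=\frac12\binom{2h}h$, a coordinate takes each of the values $0$ and $1$ with probability $q$. Thus
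\begin{equation}\label{EqFlat}
\bP(W=x)=q^{n_0}\qquad\text{for every }x\in\{0,1\}^{n_0}.
\end{equation}
In particular $\bP(W=U)=\bP(W=X)=q^{n_0}$. As $|\phi_W|=|\phi_U|^{2h-1}$, H\"older's inequality gives
\begin{equation}\label{EqHolder}
\|\phi_U\|_{2h}^{2h}=\bP(W=U)=\bP(W=X)=\int\phi_X\overline{\phi_W}
\le\|\phi_X\|_{2h}\,\|\phi_U\|_{2h}^{2h-1}.
\end{equation}
So $\|\phi_X\|_{2h}^{2h}\ge\|\phi_U\|_{2h}^{2h}=q^{n_0}$, which is the claim by \eqref{EqNorm}.
\end{proof}

\begin{rmk}
Polyanskiy's proof also shows that the maximizer is unique, and so does this one. We have $\phi_W=\phi_U|\phi_U|^{2h-2}$, and $\phi_U\ne0$ almost everywhere. Hence equality in \eqref{EqHolder} forces $\phi_X=\lambda\phi_U$ almost everywhere, for a constant $\lambda$. Both characteristic functions are continuous and equal to $1$ at $\theta=0$. So $\phi_X=\phi_U$, and $X$ is uniform.
\end{rmk}

\section{Random coding for list decoding}\label{SecList}

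Fix an integer $g\ge1$. A set $\cC\subseteq\{0,1\}^n$ is a \emph{$B_h[g]$-code} if no $g+1$ different multisets of $h$ elements of $\cC$ have the same sum. For these codes, configurations appear in the statements of Gu's results, so we recall them.

\subsection{The rate}

\begin{defn}
A \emph{configuration} $C$ is a family of $g+1$ different multisets of variables, called columns, which have a common size between $1$ and $h$, and such that no variable lies in every column. Up to renaming variables, configurations form a finite set $\Conf(\le h,g+1)$. Let $d(C)$ be the number of variables in $C$. Let $p(C)$ be the probability that all column sums agree when the variables are independent uniform bits.
\end{defn}

\begin{thm}[Gu {\cite[Theorem 4.4]{Gu18}}]
There are $B_h[g]$-codes of rate at least
\[
R=\min_{C\in\Conf(\le h,g+1)}\frac{-\log p(C)}{d(C)-1}.
\]
\end{thm}

Gu's proof is already a direct deletion argument. We repeat it for completeness and claim no simplification.

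\begin{proof}
Since the columns differ, $d(C)\ge2$ and $p(C)<1$, so $R>0$. Draw $t=\lfloor2^{nR}/n\rfloor$ independent uniform words $v_1,\ldots,v_t\in\{0,1\}^n$. A \emph{copy} of $C$ is an assignment of distinct indices to its variables under which the column sums of the corresponding words agree. The expected total number of copies is at most
\[
\sum_C t^{d(C)}p(C)^n\le t\sum_C n^{1-d(C)}=o(t).
\]
Choose an outcome with $o(t)$ copies, and delete one index from each copy. If $g+1$ different multisets of $h$ surviving indices gave the same sum, cancelling their common part would leave a copy of a configuration. So the surviving words form a $B_h[g]$-code. The configuration with columns of size one shows that no word survives more than $g$ times. The code therefore has at least $(1-o(1))t/g$ words.
\end{proof}

\subsection{The worst separable configuration}
A configuration is \emph{separable} if no two columns share a variable. Let $C_{\max}$ be the configuration with columns of size $h$ and with $h(g+1)$ different variables.

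\begin{prop}[Gu {\cite[Proposition 4.8]{Gu18}}]
If $h$ is even, then every separable $C\in\Conf(\le h,g+1)$ satisfies
\[
p(C)^{1/d(C)}\le p(C_{\max})^{1/(h(g+1))}.
\]
\end{prop}

The proof in \cite{Gu18} uses rearrangements, majorization and a contour integral. We replace these by the H\"older estimate of \cite[Lemma 4.1]{JM22}, applied to a suitable vector in $\bZ^g$. The final step below is Gu's.

\begin{proof}
Let $Z=(\epsilon_1-\epsilon_0,\ldots,\epsilon_g-\epsilon_0)$, where the $\epsilon_j$ are independent uniform bits. Flipping all the bits negates $Z$, so $\phi_{aZ}$ is real for every integer $a$. Since $h$ is even, for $a\ne0$ we get
\[
\|\phi_{aZ}\|_h^h=\int\phi_{aZ}^h=\bP(Z^{(h)}=0)=p(C_{\max}).
\]
Let $S$ be the sum of a column whose $d\le h$ variables have multiplicities $c_1,\ldots,c_d$. Let $Z_1,\ldots,Z_d$ be independent copies of $Z$. The probability that $g+1$ independent copies of $S$ agree is
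\[
\sum_s\bP(S=s)^{g+1}=\bP\Big(\sum_{i=1}^d c_iZ_i=0\Big)=\int\prod_{i=1}^d\phi_{c_iZ}\le p(C_{\max})^{d/h}.
\]
The inequality is H\"older's with $h$ factors, of which $h-d$ equal $1$.

The column sums $S_0,\ldots,S_g$ of a separable configuration are independent, and the numbers of variables in its columns add up to $d(C)$. Applying H\"older's inequality again,
\begin{align*}
p(C)=\sum_s\prod_{j=0}^g\bP(S_j=s)
&\le\prod_{j=0}^g\Big(\sum_s\bP(S_j=s)^{g+1}\Big)^{1/(g+1)}\\
&\le p(C_{\max})^{d(C)/(h(g+1))}.\qedhere
\end{align*}
\end{proof}

\end{document}
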